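\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\da}{{\downarrow}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\sign}{\mathit{sign}}
\newcommand{\blind}{\mathit{blind}}
\newcommand{\unblind}{\mathit{unblind}}
\newcommand{\step}{\mathit{step}}
\newcommand{\tab}{\mathit{tab}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Knowledge Problems in Contracting Rewrite Systems:\\
Which Projecting Rules Are Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracting rewrite systems were proposed by Bunch, Dwyer Satterfield, Erbatur,
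Marshall and Ringeissen as an extension of subterm convergent systems with
decidable deduction and static equivalence. A contracting rule may remove a
symbol from above a variable, provided that the system has a projecting rule for
that symbol. We ask which sets of projecting rules justify this permission. For
sets satisfying a mild syntactic condition, met by the usual rules for pairing,
encryption and signatures, we prove a dichotomy. If all arguments of every
projected symbol can be recovered without a key, then both problems are decidable
in every convergent contracting system that relies on these projecting rules.
Otherwise, a single contracting rule makes both problems undecidable. Symmetric
decryption falls on the second side, so the published decidability theorem for
contracting systems is false as stated. We give a corrected class which retains
blind signatures, prefix and addition, and for which deduction is
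EXPTIME-complete in the worst case. Finally, among strictly contracting
convergent systems with irreducible right-hand sides, we characterize the locally
stable ones, solve both problems for them in polynomial time, and show that local
stability is undecidable.
\end{abstract}

\section{Introduction}

Deduction and static equivalence describe what an attacker learns from the
messages of a protocol. Both are decidable for subterm convergent term rewrite
systems (TRSs)~\cite{AC06}. Several useful theories lie outside this class and
were first handled one at a time~\cite{AC06,BCD13,CDK12}. To treat them
uniformly, Bunch et al.~\cite{BDEMR26}, continuing~\cite{DEMR23}, define
graph-embedded systems and their subclass of \emph{contracting} systems. A
typical contracting rule is the one for blind signatures,
\[ \unblind(\sign(\blind(x,y),z),y)\to\sign(x,z). \]
It is allowed to remove $\blind$ from above $x$ because the theory also has the
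\emph{projecting rule} $\unblind(\blind(x,y),y)\to x$. Theorem~5.18 and
Corollary~5.19 of~\cite{BDEMR26} state that every contracting convergent TRS is
locally stable and has decidable knowledge problems.

Each set of projecting rules thus licenses an infinite family of contracting
systems. In this paper we ask \emph{for which sets of projecting rules all
convergent members of this family have decidable knowledge problems}. According
to~\cite{BDEMR26} the answer should be all of them. However, the projecting rule
above can only be used by someone who knows $y$. The blind signature rule happens
to ask for $y$ as well, but the definition of a contracting rule does not require
this. We obtain the following results.

\begin{itemize}
\item We answer the question for \emph{plain} subterm convergent systems $P$
(Definition~\ref{def:base}). The knowledge problems are decidable in all
convergent systems licensed by $P$ exactly when every symbol projected by $P$ is
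invertible. Otherwise one additional rule makes both undecidable
(Theorem~\ref{thm:dichotomy}).
\item In particular, both problems are undecidable for a fixed strictly
contracting convergent TRS with two rules, one of which is
$\dec(\enc(x,y),y)\to x$ (Corollary~\ref{cor:two}). This refutes the two
statements quoted above.
\item Those statements become true for \emph{key-closed} contracting systems
(Theorem~\ref{thm:decide}). Deduction is then in EXPTIME, and it is
EXPTIME-complete for some fixed system (Theorem~\ref{thm:exptime}).
\item For strictly contracting convergent systems with irreducible right-hand
sides, local stability is equivalent to finitely many explicit deductions. It
implies that both problems are in polynomial time, and it is undecidable
(Theorems~\ref{thm:exact} and~\ref{thm:ls-undec}).
\end{itemize}

Deduction was already known to be undecidable for graph-embedded
systems~\cite[Section~4]{BDEMR26}, by a proof in the style of~\cite{ANR07}. That
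proof omits the projecting rules, and their absence is offered as the reason why
it does not reach contracting systems. We borrow its idea of a locked secret.
Damanik and Tiu~\cite{DT26} prove undecidability for simultaneous
variable-lifting systems. They list contracting systems among the decidable
classes and ask whether the intricacy of the definition is needed. Graph-embedded
systems are also the subject of~\cite{EMNR25}, which we have not been able to
consult. Our decision procedures use the saturation method of~\cite{AC06,BCD13}.
The cuts of Section~\ref{sec:bases} are the decompositions of~\cite{BCD13}, and
our condition on them is a semantic relative of the layered property introduced
there.

\paragraph*{Paper Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bases} defines
contracting systems over a given set of projecting rules, together with the
corrected classes. Section~\ref{sec:undec} proves the negative half of the
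dichotomy and Section~\ref{sec:dec} the positive half. Section~\ref{sec:rel}
deals with local stability and related properties, and Section~\ref{sec:concl}
lists open questions.

\section{Preliminaries}\label{sec:prelim}

We follow~\cite{BN98} for term rewriting. Terms are built from a finite signature
$\Sigma$, variables, and infinitely many \emph{names}. Names do not belong to
$\Sigma$ and never occur in rules. We write $|t|$ for the size of $t$, $t|_p$ for
its subterm at position $p$, and $t\da$ for its normal form. Variables, names and
constants have depth $0$. A \emph{constructor} is a symbol that is not the root
of a left-hand side. A rule $l\to r$ is a \emph{subterm rule} if $r$ is a strict
subterm of $l$ or a constant. A convergent TRS made of such rules is
\emph{subterm convergent}. A \emph{context} has holes but no variables.

\paragraph*{Notions of Knowledge}
Let $R$ be convergent. A \emph{frame} $\phi=\nu\tilde n.\sigma$ consists of a
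finite set $\tilde n$ of \emph{restricted} names and a ground substitution
$\sigma$, which we take to be normalized. All other names are \emph{public}. A
\emph{recipe} is a term $\zeta$ over $\Sigma$, the public names and
$Dom(\sigma)$, and $\zeta\phi$ stands for $\zeta\sigma$. A ground term $t$ is
\emph{deducible} if $\zeta\phi=_R t$ for some recipe $\zeta$. The set of
deducible normal forms is denoted by $K(\phi)$. An equality $\zeta=\zeta'$ of
recipes \emph{holds} in $\phi$ if $\zeta\phi=_R\zeta'\phi$. Two frames with the
same domain and restricted names are \emph{statically equivalent} if the same
equalities hold in them. In both knowledge problems $R$ is fixed, and input terms
are written as trees.

Given a frame and a set $D$ of ground terms, $\gen D$ is the least set that
contains $D$ and the public names and is closed under the symbols of $\Sigma$.

Let $U$ be a finite set of terms without names and $x$ a variable. We write
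$U\vdash_R x$ if $x$ is deducible from a frame with range $U$ when the variables
are read as distinct restricted names. In that case $x\theta$ is deducible from
any frame from which all terms of $U\theta$ are deducible.

\begin{defi}[Local Stability~\cite{AC06,BDEMR26}]\label{def:ls}
Let $c_R$ be the maximum of the sizes of the left-hand sides and of one plus the
arities in $R$. A convergent TRS $R$ is \emph{locally stable} if each frame
$\phi=\nu\tilde n.\sigma$ has a finite set $\sat(\phi)$ of deducible terms such
that:
\begin{enumerate}
\item it contains $Ran(\sigma)$ and the public names occurring there;
\item it contains every subterm $f(t_1,\dots,t_k)$ of its elements for which it
contains $t_1,\dots,t_k$;
\item if $C[\bar S]$ rewrites at the root to $t$, where $|C|\le c_R$, then
$t\to_R^*C'[\bar S']$ for some $C'$ and $\bar S'$ with $|C'|\le c_R^2$. Here
$C,C'$ range over contexts without restricted names, and $\bar S,\bar S'$ over
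tuples from $\sat(\phi)$.
\end{enumerate}
\end{defi}

The next reduction goes back to~\cite{AC06}. We include a proof.

\begin{lem}\label{lem:hash}
Let $R$ be convergent, $t$ a ground normal form, and $h\in\Sigma$ a unary symbol
that does not occur in $R$, $\phi$ or $t$. Restrict a fresh name $n$, and extend
$\phi$ to $\phi_1$ by $x_0\mapsto h(t)$ and to $\phi_2$ by $x_0\mapsto n$. Then
$t\in K(\phi)$ iff $\phi_1$ and $\phi_2$ are not statically equivalent.
\end{lem}
\begin{proof}
If $\zeta$ is a recipe of $t$, chosen without $n$, then $h(\zeta)=x_0$ holds in
$\phi_1$ only. Now let $t\notin K(\phi)$, so that also $t\notin K(\phi_2)$.
Replacing $n$ by $h(t)$ shows that the equalities of $\phi_2$ hold in $\phi_1$.
For the converse, take the algebra of ground normal forms and change the value of
$h$ at $t$ to $n$. This is still a model of $R$. By induction on $\zeta$, and
because $t\notin K(\phi_2)$, the value of $\zeta\phi_1$ in this model is
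$(\zeta\phi_2)\da$. Hence the equalities of $\phi_1$ hold in $\phi_2$.
\end{proof}

\section{Contracting Systems over a Base}\label{sec:bases}

We first restate Definitions~5.1 and~5.3--5.5 of~\cite{BDEMR26}, keeping track of
where the projecting rules come from. A \emph{projecting rule over $t$ leading to
$x$} is a variant of a rule $t'\to x$ such that $t$ is a subterm of $t'$ and $x$
occurs exactly once in $t'$, inside $t$. We need three of the graph embedding
steps, numbered as in~\cite{BDEMR26}:
\[
(1)\ g(\bar z)\to z_i,\qquad
(2)\ g(\bar x,z,\bar y)\to g(\bar x,\bar y),\qquad
(4)\ f(\bar x,g(\bar z),\bar y)\to f(\bar x,\bar z,\bar y).
\]
Steps apply at any position, and intermediate terms may violate arities. Consider
a derivation from a linear term to a well formed term $d$, in each step of which
$\bar x,\bar y,\bar z,z$ stand for variables. It is \emph{projection-closed for
$P$} if, whenever a step (1) or (4) removes $g$ from above a variable $z_i$ that
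occurs in $d$, the TRS $P$ has a projecting rule over $g(\bar z)$ leading to
$z_i$.

\begin{defi}[Contracting over $P$]\label{def:contr}
A TRS $R\supseteq P$ is \emph{contracting over $P$} if each non-subterm rule
$l\to r$ of $R$ is of one of two kinds.
\begin{itemize}
\item \emph{Contraction at a position $p$.} The term $r$ has depth $1$, and
$l|_p=s\rho$ and $r=d\rho$, where $\rho$ maps variables to variables and
$s\to^+d$ is projection-closed for $P$.
\item \emph{Permutation}, for which we put $p=\epsilon$. Both sides have depth
$2$, and $r$ arises from $l$ by permuting the direct subterms and then the leaf
occurrences. For each non-variable direct subterm $l'$ of $l$ and each
$x\in\Var(l')$, $P$ has a projecting rule over $l'$ leading to $x$.
\end{itemize}
The TRS $R$ is \emph{contracting} if it is contracting over itself. It is
\emph{strictly contracting} if, in addition, each left-hand side is deeper than
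its right-hand side.
\end{defi}

The condition on permutations is Definition~5.4 of~\cite{BDEMR26}, in which one
may take $r'=x$. All the rules above are graph-embedded. The signature of $R$ may
be larger than that of $P$. Notice that $|r\theta|\le|(l|_p)\theta|$ for both
kinds of rules, so rewriting never increases size. In a strictly contracting TRS
there are no permutations, and every step decreases size.

\begin{defi}[Plain Base]\label{def:base}
A \emph{base} is a subterm convergent TRS $P$. Let $z_1,\dots,z_n$ be distinct
variables. An $n$-ary symbol $g$ is \emph{projected} if $P$ has a projecting rule
over $g(\bar z)$ leading to some $z_i$. It is \emph{invertible} if
$\{g(\bar z)\}\vdash_P z_j$ for every $j$. The base is \emph{plain} if its
projected symbols are constructors, and no left-hand side contains a constant or
a projected symbol directly below itself.
\end{defi}

Invertibility is decidable, since deduction is decidable for
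bases~\cite{AC06}.

\begin{exa}\label{ex:bases}
The following bases, and their unions, are plain.
\begin{itemize}
\item The two projections of a pair. Pairing is projected and invertible.
\item $\dec(\enc(x,y),y)\to x$. Here $\enc$ is projected and not invertible.
\item $\mathit{msg}(\sign(x,y))\to x$. No key is needed, but $\sign$ is projected
and not invertible.
\item $\mathit{adec}(\mathit{aenc}(x,\mathit{pk}(y)),y)\to x$. No symbol is
projected.
\end{itemize}
\end{exa}

\subsection{Key-Closed and Cut-Closed Systems}

If $l=C[u_1,\dots,u_k]$ for a context $C$, we call $U=\{u_1,\dots,u_k\}$ a
\emph{cut} of $l$. It describes an attacker who builds $C$ on top of known
instances of the $u_i$. A variable of $l$ is \emph{loose} in $U$ if it occurs in
no non-variable term of $U$. For a non-variable position $p$, let $U_p(l)$ be the
cut whose context consists of the symbols at $p$ and above $p$. Its elements are
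the arguments of $l|_p$ and the subterms that branch off the path to $p$.

\begin{defi}[Key-Closed, Cut-Closed]\label{def:closed}
A contracting TRS $R$ is \emph{key-closed} if each non-subterm rule $l\to r$ has
a position $p$ as in Definition~\ref{def:contr} such that $U_p(l)\vdash_R x$ for
all $x\in\Var(r)$.

A strictly contracting TRS $R$ is \emph{cut-closed} if the following holds for
each non-subterm rule $l\to r$ and each cut $U$ of $l$ made of irreducible terms:
if some variable of $r$ is loose in $U$, then $U\vdash_R x$ for all
$x\in\Var(r)$.
\end{defi}

\begin{exa}
Every base is key-closed. So are the theories of blind signatures, prefix and
addition from~\cite{BDEMR26}. Their non-subterm rules and the cuts $U_p(l)$ are
\[
\begin{array}{ll}
\unblind(\sign(\blind(x,y),z),y)\to\sign(x,z), & \{\blind(x,y),\,z,\,y\},\\
\mathit{prefix}(\enc(\mathit{pair}(x,y),z))\to\enc(x,z), &
  \{\mathit{pair}(x,y),\,z\},\\
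\mathit{plus}(x,s(y))\to\mathit{plus}(s(x),y), & \{x,\,s(y)\}.
\end{array}
\]
The missing variable is recovered by unblinding, by the first projection, and by
$\mathit{pred}(s(y))\to y$, respectively.
\end{exa}

\begin{lem}\label{lem:keycut}
A key-closed strictly contracting TRS is cut-closed.
\end{lem}
\begin{proof}
Let a variable of $r$ be loose in a cut $U$ of $l$ with context $C$. This
variable occurs in the non-variable term $l|_p$, so $p$ is not at or below a hole
of $C$. Every term of $U_p(l)$ is therefore a context filled with terms of $U$,
and $U_p(l)\vdash_R x$ implies $U\vdash_R x$.
\end{proof}

\begin{lem}\label{lem:inv}
Let $P$ be a plain base whose projected symbols are invertible. Then every TRS
that is contracting over $P$ is key-closed.
\end{lem}
\begin{proof}
Consider a contraction with derivation $s\to^+d$, and let $x\in\Var(d)$. The root
of $s$ survives, since a step (1) at the root would leave only a variable. Every
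symbol occurrence $g$ strictly between the root and $x$ is removed by some step
(1) or (4). Steps preserve ancestry among surviving occurrences, so at that
moment $x$ is one of the arguments of $g$, and these are distinct variables. Thus
$g$ is projected, hence invertible. Composing the inverses recovers $x$ from a
direct subterm of $s$. Applying $\rho$ gives $U_p(l)\vdash_P x\rho$.

Now consider a permutation, and a direct subterm $l'$ of $l$ that is neither a
variable nor ground. Every variable of $l'$ has a projecting rule over $l'$. So
$l'$ is linear and, as $P$ is plain, contains no constant. Thus $l'=g(\bar z)$
with $g$ projected, and all its variables can be recovered.
\end{proof}

\section{Undecidable Knowledge Problems}\label{sec:undec}

Throughout this section $P$ is a plain base. We look for a term that a
contraction may open although the attacker cannot.

\begin{defi}[Lock]
A \emph{lock} is a linear term $L$ over the constructors of $P$, with a
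distinguished variable $w$, such that some derivation $L\to^+w$ is
projection-closed for $P$ and $\{L\}\nvdash_P w$.
\end{defi}

For example, $\enc(w,k)$ is a lock for $\{\dec(\enc(x,y),y)\to x\}$.

\begin{lem}\label{lem:lock}
If some projected symbol of $P$ is not invertible, then $P$ has a lock.
\end{lem}
\begin{proof}
Suppose that $P$ has a projecting rule over $g(\bar z)$ leading to $z_i$, and
that $\{g(\bar y)\}\nvdash_P y_j$. Put
\[ L=g(y_1,\dots,y_{j-1},g(\bar z),y_{j+1},\dots,y_n),\qquad w=z_i. \]
A step (4) removes the inner $g$. Steps (2) delete the variables $y_k$, which
leaves $g(\bar z)$, and a step (1) gives $w$. The first and the last step are
both covered by the given projecting rule.

It remains to show $\{L\}\nvdash_P w$. Read $\bar y,\bar z$ as restricted names,
and let $K$ be the set of normal forms deducible from $g(\bar y)$. In a term of
$K$, every occurrence of $y_j$ is an argument of $g$. This follows by induction
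on recipes: applying a symbol to terms of $K$ and normalizing gives that
application itself, a constant, or a subterm of an argument, and this subterm is
not $y_j$ because $y_j\notin K$.

Let $\mu$ replace $y_j$ by $g(\bar z)$. We claim that $t\mu$ is irreducible for
$t\in K$. Since $g$ is a constructor, a redex would be $t'\mu$ for some subterm
$t'\neq y_j$ of $t$. The left-hand side has no $g$ directly below $g$, so none of
its function symbols meets an inserted $g(\bar z)$. Moreover $\mu$ is injective
on terms without $\bar z$. Hence $t'$ would be a redex, which is impossible. The
normal forms deducible from $L=g(\bar y)\mu$ are therefore the terms $t\mu$ with
$t\in K$. None of them is $z_i$.
\end{proof}

We reduce from a problem about tapes. Let $\cdot$ be a new binary symbol, and put
\[ X=x\cdot(a\cdot y),\qquad Y=(b\cdot x)\cdot y. \]
Think of $t\cdot t'$ as a tape with the list $t$ to the left of the head and the
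list $t'$ to its right. Passing from $X$ to $Y$ crosses a cell to the right,
reading $a$ and writing $b$. Passing from $Y$ to $X$ crosses a cell to the left,
reading $b$ and writing $a$.

A \emph{machine} $M$ has finitely many letters, states and instructions, with two
distinguished states $q_0\neq q_f$. An instruction is a tuple $(q,u,q',u')$,
where $(u,u')$ is $(X,Y)$ or $(Y,X)$ with letters substituted for $a,b$. It
allows the moves from $(q,u\theta)$ to $(q',u'\theta)$, for all ground $\theta$.
A pair $(q,t)$ is \emph{reachable} if a sequence of moves leads to it from
$(q_0,t_0)$ for some ground term $t_0$. The machine \emph{succeeds} if some
$(q_f,t)$ is reachable.

Success is undecidable, because emptiness of linear bounded automata
is~\cite{HU79}. Indeed, a machine can check that its right list starts with an
input word between end markers, return, and then simulate the automaton between
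the markers, using three crossings for each left move. A successful run can be
assumed to use only $\cdot$, letters and one public name $0$, by replacing the
maximal subterms of any other form with $0$.

\begin{thm}\label{thm:undec}
Let $L$ be a lock for $P$, sharing only $w$ with the other terms below. Extend
the signature by $\step$, $\tab$, $f$, $\cdot$ and a unary $h$. Let $R_L$ consist
of $P$ and the following rule, in which $a$ and $b$ are variables:
\begin{multline*}
\step\bigl(f(z,z,L),\ \tab(w,a,b,v_1,v_2,v_3,v_4),\\
f(X,X,v_1),\ f(z,Y,v_2),\ f(Y,Y,v_3),\ f(z,X,v_4)\bigr)\ \to\ f(z,z,w).
\end{multline*}
Then $R_L$ is convergent, strictly contracting, and contracting over $P$. It is
not locally stable, and deduction and static equivalence are undecidable in it.
\end{thm}
\begin{proof}
The new rule is a contraction at position $1$, by the derivation
$f(z_1,z_2,L)\to^+f(z_1,z_2,w)$ and $\rho=\{z_1\mapsto z,z_2\mapsto z\}$. Every
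rule decreases depth, and every step decreases size. Below its new root symbol,
the new left-hand side contains only constructors, so there is no new critical
pair. Hence $R_L$ is convergent.

\emph{The frame.} Let $M$ be a machine. Its letters are public names. Its states
and one further name $e$ are restricted names, which we call \emph{tags}. For
each tag $\tau$, the frame $\phi_M$ contains a term $L_\tau$, obtained from $L$
by replacing $w$ with $\tau$ and the other variables with fresh restricted names.
It also contains the following \emph{entries}:
\[
\begin{array}{ll}
\tab(e,0,0,0,0,0,0),\quad \tab(q_0,0,0,0,0,0,0), &\\
\tab(q',a,b,q,e',0,0) & \text{for each instruction }(q,X,q',Y),\\
\tab(q',a,b,0,0,q,e') & \text{for each instruction }(q,Y,q',X).
\end{array}
\]
Here $a,b$ are the letters of the instruction, and $e'$ is $0$ if $q'=q_f$ and
$e$ otherwise. We show that $f(0,0,q_f)$ is deducible iff $M$ succeeds.

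\emph{Suppose that $M$ succeeds.} Call the last four arguments of $\step$ the
\emph{guards}. Instantiate $x,y,z$ by terms over $\cdot$ and public names. Then
the attacker can build the first argument from some $L_\tau$, and can build every
guard with $v_i=0$. The first two entries therefore give $f(t,t,e)$ and
$f(t,t,q_0)$ for every such term $t$. For a move from $(q,t)$ to $(q',t')$, the
remaining guards are $f(t,t,q)$ and $f(t',t',e)$, and the rule gives
$f(t',t',q')$. We follow a successful run in this way. At its first move into
$q_f$ no guard constrains $z$, and we take $z=0$.

\emph{No tag is deducible.} Let $\pi$ replace each maximal subterm rooted by a
new symbol with $0$. Then $s=_{R_L}t$ implies $\pi(s)=_P\pi(t)$. A recipe for a
tag $\tau$ would thus give a deduction of $\tau$ modulo $P$ from the terms
$L_{\tau'}$. Those with $\tau'\neq\tau$ share no name with $L_\tau$, so we would
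have $\{L\}\vdash_P w$.

\emph{Suppose that $M$ does not succeed.} We show by induction on recipes that
every subterm $s$ of a term of $K(\phi_M)$ has two properties:
\begin{itemize}
\item[(I1)] if $s=\tab(\tau,\dots)$ for a tag $\tau$, then $s$ is an entry;
\item[(I2)] if $s=f(t,t',\tau)$ for a tag $\tau$, then $t=t'$, and $(\tau,t)$ is
reachable unless $\tau=e$.
\end{itemize}
This is clear for public names and for the terms of the frame. Apply a symbol to
terms of $K(\phi_M)$ that have the properties. If the result is irreducible, it
has them too, since no argument is a tag. If a rule of $P$ applies, the normal
form is a constant or a subterm of an argument.

Otherwise the new rule applies with some substitution $\theta$, and the normal
form is $f(z,z,w)\theta$. Only its root needs checking, and only when $w\theta$
is a tag. By (I1), the second argument of $\step$ is then an entry. For the first
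two entries (I2) is immediate. For the entry of $(q,X,q',Y)$, the first guard and
(I2) show that $(q,X\theta)$ is reachable. Hence so is $(q',Y\theta)$. It follows
that $q'\neq q_f$ and $e'=e$, so the second guard gives $z\theta=Y\theta$, as
required. The entry of $(q,Y,q',X)$ is treated in the same way with the last two
guards.

By (I2), $f(0,0,q_f)$ is not deducible. So deduction is undecidable, and by
Lemma~\ref{lem:hash} so is static equivalence.

\emph{Local stability.} Suppose that $\sat(\phi_M)$ exists, and take a public
name $n$ that does not occur in it. Instantiate the new left-hand side with
$L_e$, the first entry, $x=y=0$ and $z=n$. This is a context of size at most
$c_{R_L}$ filled with two terms of the frame. It rewrites to the normal form
$f(n,n,e)$, which must therefore be some $C'[\bar S']$. The context $C'$ is not a
hole, because of $n$, and it does not contain $e$. Hence $e\in\sat(\phi_M)$,
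although no tag is deducible.
\end{proof}

Taking $L=\enc(w,k)$, we obtain the following.

\begin{cor}\label{cor:two}
There is a strictly contracting convergent TRS, made of
$\dec(\enc(x,y),y)\to x$ and one other rule, which is not locally stable and has
undecidable deduction and static equivalence problems.
\end{cor}

\begin{rem}
The contraction of $f(z,z,\enc(w,k))$ to $f(z,z,w)$ is justified in the same way
as the blind signature rule in~\cite[Example~5.7]{BDEMR26}. The decryption rule
is expressly admitted as a projecting rule in~\cite[Remark~5.2]{BDEMR26}. The gap
is in the proof of Lemma~5.17 of that paper. From the existence of a projecting
rule leading to $x$, it concludes that the instance of $x$ belongs to
$\sat(\phi)$. But the attacker may be unable to build the left-hand side of that
rule.
\end{rem}

\section{Decidable Knowledge Problems}\label{sec:dec}

Let $R$ be a convergent TRS that is cut-closed or key-closed, and let
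$\phi=\nu\tilde n.\sigma$ be a frame. We choose a finite set $T$ of ground normal
forms that contains $Ran(\sigma)$ and is closed under subterms.
\begin{itemize}
\item \emph{Cut-closed case.} Let $T_0$ consist of the subterms of $Ran(\sigma)$
and the constants of $\Sigma$. Let $T$ consist of $T_0$ and the irreducible terms
$f(\bar t)$ with arguments in $T_0$. A term $f(\bar t)$ with arguments in $T_0$
can only be rewritten at the root, either into $T_0$ or to another term of this
form. Thus its normal form is in $T$.
\item \emph{Key-closed case.} Let $T$ consist of the ground normal forms over
$\Sigma$ and the names of $\sigma$ that are no larger than some term of
$Ran(\sigma)$.
\end{itemize}
When both cases apply we use the first. For each variable $x$ of $R$, fix its own
public name $\hat x$ that occurs in none of the frames under consideration. A
\emph{test} is a substitution that maps each such $x$ to $\hat x$ or into $T$. An
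\emph{inference} is a pair $(\{l\},r)$ for a rule $l\to r$, or a pair $(U,x)$ for
one of the finitely many relations $U\vdash_R x$ required by
Definition~\ref{def:closed}.

\begin{defi}[Frame Saturation]
Let $B$ be the least subset of $T$ that contains $Ran(\sigma)$ and is closed
under this rule: if $(U,v)$ is an inference, $\theta$ is a test,
$U\theta\subseteq\gen B$ and $(v\theta)\da\in T$, then $(v\theta)\da\in B$.
\end{defi}

The set $B$ is computable, together with a recipe for each of its elements. In
particular, all terms of $\gen B$ are deducible.

\subsection{Closure Under Rewriting}

For a ground substitution $\theta$, let $\theta^\circ$ be the test that maps $x$
to $x\theta$ if $x\theta\in T$, and to $\hat x$ otherwise.

\begin{lem}\label{lem:basic}
Let $\theta$ be a ground substitution.
\begin{itemize}
\item[(a)] Every subterm of a term of $\gen B$ is in $\gen B\cup T$.
\item[(b)] If $u$ is a subterm of a left-hand side and $u\theta\in\gen B$, then
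$u\theta^\circ\in\gen B$.
\item[(c)] Let $(U,v)$ be an inference with $U\theta\subseteq\gen B$. If $\theta$
maps $\Var(v)$ into $T$ and $(v\theta)\da\in T$, then $(v\theta)\da\in B$.
\item[(d)] If $(U,x)$ is an inference with $x$ a variable and
$U\theta\subseteq\gen B$, then $x\theta\in\gen B$.
\end{itemize}
\end{lem}
\begin{proof}
Item (a) holds because $T$ is closed under subterms. For (b), use induction on
$u$. If $u\theta\in T$, then $u\theta^\circ=u\theta$. Otherwise, either $u$ is a
variable and $u\theta^\circ$ is a public name, or the arguments of $u\theta$ are
in $\gen B$ and the induction hypothesis applies. Item (c) follows from (b),
since $v\theta=v\theta^\circ$. Item (d) follows from (a) and (c), since $x$
occurs in $U$.
\end{proof}

\begin{lem}\label{lem:root}
Let $l\to r\in R$ and $l\theta\in\gen B$. Then one of the following holds:
\begin{itemize}
\item[(i)] $(r\theta)\da\in B$;
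\item[(ii)] $r$ is a subterm of $l$ and $r\theta\in\gen B$;
\item[(iii)] $x\theta\in\gen B$ for every $x\in\Var(r)$.
\end{itemize}
\end{lem}
\begin{proof}
We use the items of Lemma~\ref{lem:basic}. If $r$ is a constant, (iii) holds. If
$r$ is a subterm of $l$, then (a) and (c) give (i) or (ii). For any other rule,
descend from the root of $l$, stopping at variables and at subterms $u$ with
$u\theta\in B$. This gives a cut $U$ of irreducible terms, with context $C$, such
that $U\theta\subseteq\gen B$ and $u\theta\in B$ for each non-variable $u\in U$.

\emph{Cut-closed case.} If a variable of $r$ is loose in $U$, then (d) gives
(iii). Otherwise $\theta$ maps every variable of $r$ to a strict subterm of a
term of $B$, hence into $T_0$. As $r$ has depth $1$, we get $(r\theta)\da\in T$,
and (c) gives (i).

\emph{Key-closed case.} If $p$ is at or below a hole of $C$, then
$(l|_p)\theta\in T$. So $\theta$ maps $\Var(r)$ into $T$. The term $(r\theta)\da$
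is no larger than $(l|_p)\theta$ and has no new names, so it is in $T$, and (c)
gives (i). Otherwise $U_p(l)\theta\subseteq\gen B$, and (d) gives (iii).
\end{proof}

\begin{lem}\label{lem:closure}
If $t\in\gen B$, then $t\da\in\gen B$. Hence $K(\phi)$ is the set of normal forms
in $\gen B$.
\end{lem}
\begin{proof}
Write $t=C[\bar b]$ with $\bar b$ in $B$. The terms of $B$ are irreducible, so
any redex $l\theta$ of $t$ is rooted in $C$ and belongs to $\gen B$. By
Lemma~\ref{lem:root}, replacing it with $(r\theta)\da$ or with $r\theta$ keeps
the term in $\gen B$. We conclude by termination.
\end{proof}

\subsection{Local Stability and the Dichotomy}

\begin{thm}\label{thm:decide}
Let $R$ be a convergent TRS that is key-closed or cut-closed. Then $R$ is locally
stable, deduction is in EXPTIME, and static equivalence is decidable. If $R$ is
cut-closed, both problems are decidable in polynomial time.
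\end{thm}
\begin{proof}
\emph{Local stability.} Put $\sat(\phi)=T\cap K(\phi)$. The first two conditions
of Definition~\ref{def:ls} are clear. For the third, let $l\theta=C[\bar S]$ with
$|C|\le c_R$. This term is in $\gen B$ by Lemma~\ref{lem:closure}. Each of its
subterms that lies in $\gen B$ is either rooted in $C$ or an element of
$\sat(\phi)$. So the three cases of Lemma~\ref{lem:root} give a context $C'$ of
size at most $1$, $c_R$ and $|r|\,c_R\le c_R^2$, respectively.

\emph{Deduction.} By Lemma~\ref{lem:closure}, it suffices to compute $B$ and to
check whether $t\da\in\gen B$. The number of tests is polynomial in $|T|$, and
all terms to be normalized have linear size. In the key-closed case $|T|$ is at
most exponential. So is the length of a derivation, which neither increases size
nor repeats a term. In the cut-closed case $|T|$ is polynomial and derivations
have linear length.

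\emph{Static equivalence.} By symmetry, it suffices to decide whether all
equalities of $\phi$ hold in a second frame $\psi$. Fix a recipe $\zeta_b$ for
each $b\in B$. After renaming, these recipes contain no $\hat x$. Extend the
notation to $\gen B\setminus B$ by $\zeta_n=n$ for names and
$\zeta_{f(t_1,\dots,t_k)}=f(\zeta_{t_1},\dots,\zeta_{t_k})$. The following
finitely many equalities hold in $\phi$:
\begin{itemize}
\item[(E1)] $\zeta_{x\sigma}=x$ for $x\in Dom(\sigma)$, and $\zeta_n=n$ for
public names $n\in B$;
\item[(E2)] $\zeta_{f(t_1,\dots,t_k)}=f(\zeta_{t_1},\dots,\zeta_{t_k})$ whenever
$f(\bar t)\in B$ and all $t_i\in\gen B$;
\item[(E3)] $\zeta_{l\theta}=\zeta_{(l\theta)\da}$ for each left-hand side $l$
and each test $\theta$ with $l\theta\in\gen B$.
\end{itemize}
Suppose that they hold in $\psi$. We show that every equality of $\phi$ then
holds in $\psi$. For $t\in\gen B$ put $\beta(t)=(\zeta_t\psi)\da$. By (E1) and
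(E2), $\beta$ fixes public names and commutes modulo $R$ with the function
symbols on $\gen B$. Moreover $\beta(\zeta\phi)=_R\zeta\psi$ for every recipe
$\zeta$. It is therefore enough to prove $\beta(t)=\beta(t\da)$ for
$t\in\gen B$.

Take a redex $l\theta\in\gen B$ of $t$, as in Lemma~\ref{lem:closure}. For each
$x\in\Var(l)$ with $x\theta\notin T$ we have $x\theta\in\gen B$. Let $\mu$
replace these names $\hat x$ simultaneously by $x\theta$, and let $\mu'$ replace
them by $\beta(x\theta)$. No $\hat x$ occurs in $B$ or in $\beta(B)$. Hence
induction on $s\in\gen B$ gives
\[ s\mu\in\gen B\qquad\text{and}\qquad\beta(s\mu)=_R\beta(s)\mu'. \]
Apply this to $l\theta^\circ$ and to $s=(l\theta^\circ)\da$, which are in
$\gen B$ and have the same image under $\beta$ by (E3). We get
$l\theta=(l\theta^\circ)\mu\to_R^+s\mu$ and $\beta(l\theta)=\beta(s\mu)$. Thus
$t$ rewrites in at least one step to a term of $\gen B$ with the same image under
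$\beta$. The claim follows by termination.

In the cut-closed case there are polynomially many equalities to check. Their
recipes form a directed acyclic graph of polynomial size, since each saturation
step puts a polynomial-size context on top of earlier recipes. We evaluate this
graph in $\psi$ from the leaves up, sharing equal subterms. Applying a symbol to
normal forms causes only root steps. These pass, without repetition, through
terms whose arguments are constants or nodes already present. Each application
thus takes polynomial time and adds at most one node other than a constant.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{thm:dichotomy}
For a plain base $P$, the following are equivalent:
\begin{enumerate}
\item every projected symbol of $P$ is invertible;
\item every convergent TRS that is contracting over $P$ is locally stable;
\item deduction is decidable in every such TRS;
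\item static equivalence is decidable in every such TRS.
\end{enumerate}
If they hold, both problems are in polynomial time for each such TRS that is
strictly contracting. If they fail, then one strictly contracting TRS, made of
$P$ and a single further rule, violates each of the last three statements.
\end{thm}
\begin{proof}
If the first statement holds, apply Lemmas~\ref{lem:inv} and~\ref{lem:keycut}
and Theorem~\ref{thm:decide}. If it fails, apply Lemma~\ref{lem:lock} and
Theorem~\ref{thm:undec}.
\end{proof}

In Example~\ref{ex:bases}, the bases for pairing and for asymmetric decryption
are on the decidable side. Those for symmetric decryption and for message
recovery are on the undecidable side.

\subsection{The Cost of Permutations}

The exponential bound for deduction cannot be improved, even when all
permutations have the shape of the addition rule.

\begin{thm}\label{thm:exptime}
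There are a plain base $P$ whose projected symbols are invertible, and a
convergent TRS $R$ contracting over $P$, such that deduction in $R$ is
EXPTIME-complete.
\end{thm}
\begin{proof}
Membership follows from Lemma~\ref{lem:inv} and Theorem~\ref{thm:decide}.
Alternating polynomial space equals EXPTIME~\cite{CKS81}, so by padding some
alternating linear bounded automaton accepts an EXPTIME-hard language. Add a
dummy cell at each end of its tape. Write a configuration as $(q,v,v')$, where
$v$ lists the cells to the left of the head from right to left, and $v'$ lists
the others from left to right. Acceptance is then membership in the least set
$\mathit{Acc}$ closed under finitely many clauses
\[ (q,\alpha y,\gamma z)\ \Leftarrow\
(q_1,\alpha_1y,\gamma_1z),\dots,(q_k,\alpha_ky,\gamma_kz), \]
where $k\ge0$, $y$ and $z$ range over words, $|\alpha|=|\gamma|=1$ and
$|\alpha_i\gamma_i|=2$. Take a new state $o$, and add the clauses $(o,ay,z)$ and
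$(o,y,az)$ without premises for each letter $a$. Number all clauses from $1$ to
$m$.

\emph{The system.} We use a unary symbol for each state, unary symbols $a^L,a^R$
for each letter $a$, and a symbol $g$ of arity $m+1$. For a word $v$, we write
$v^L$ and $v^R$ for the corresponding compositions. The base $P$ has one unary
destructor for each argument of $g$, $a^L$ and $a^R$, which returns that
argument. The TRS $R$ adds, for each letter $a$ and each clause $j$,
\begin{align*}
F(s,a^L(e),y,z)&\to F(s,e,a^L(y),z),\\
F(s,a^R(e),y,z)&\to F(s,e,y,a^R(z)),\\
d_j\bigl(F(g(s,u_1,\dots,u_m),o(e),y,z),\,G_1,\dots,G_k\bigr)&\to F(s,u_j,y,z).
\end{align*}
Here $G_i=F(s_i,q_i(e),\alpha_i^L(y),\gamma_i^R(z))$ represents the $i$-th
premise of clause $j$, and $s,s_i,u_i,e,y,z$ are variables. The first two rules
are permutations. The third is a contraction at position $1$: remove $o$ by a
step (1), remove $g$ by a step (4), and delete the surplus variables by steps
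(2). The first step needs no projecting rule, since $e$ does not survive. There
are no critical pairs, and a Knuth--Bendix order with all weights $1$ proves
termination.

\emph{The frame.} Let $n$ be a restricted name. If clause $j$ has the conclusion
$(q,\alpha y,\gamma z)$, put $W_j=\alpha^L(\gamma^R(q(n)))$. Define
\[ S_0=n,\quad S_{i+1}=g(S_i,W_1,\dots,W_m),\quad
[i,q,v,v']=F(S_i,q(n),v^L(n),v'^R(n)). \]
For this clause, and any indices $i,i_1,\dots,i_k$, we have
\begin{equation}\label{eq:clause}
d_j\bigl([i+1,o,v,v'],\,[i_1,q_1,\alpha_1v,\gamma_1v'],\dots,
[i_k,q_k,\alpha_kv,\gamma_kv']\bigr)\to_R^+[i,q,\alpha v,\gamma v'].
\end{equation}
Given an initial configuration $(q_0,v_0,v_0')$ with $\ell=|v_0v_0'|$, let the
frame consist of $[\ell,o,\epsilon,\epsilon]$. It has size $O(\ell)$. We claim
that $[1,q_0,v_0,v_0']$ is deducible iff $(q_0,v_0,v_0')\in\mathit{Acc}$.

By~\eqref{eq:clause}, the clauses for $o$ give $[\ell-|vv'|,o,v,v']$ whenever
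$|vv'|\le\ell$. Induction on $\mathit{Acc}$ then gives $[1,q,v,v']$ for all
$(q,v,v')\in\mathit{Acc}$ with $q\ne o$ and $|vv'|=\ell$.

Conversely, let $D$ consist of the terms $[i,q,v,v']$ with $q=o$ or
$(q,v,v')\in\mathit{Acc}$. They are irreducible and rooted by $F$. Let
$l\theta\in\gen D$ for a rule $l\to r$. Then $\theta$ maps $\Var(r)$ into
$\gen D$, unless $l$ is rooted by some $d_j$ and the first argument of $l\theta$
is in $D$. In that case $e\theta=n$. As $q_i(n)\notin\gen D$, every $G_i\theta$
is in $D$. So the premises of clause $j$ hold, and $r\theta$ rewrites into $D$ as
in~\eqref{eq:clause}. As in Lemma~\ref{lem:closure}, all deducible normal forms
lie in $\gen D$. Since $q_0(n)\notin\gen D$, the target lies in $\gen D$ only if
it lies in $D$.
\end{proof}

\section{Relation to Existing Notions and Properties}\label{sec:rel}

\subsection{Characterizing Local Stability}

For strictly contracting systems, the condition on cuts is also necessary.

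\begin{thm}\label{thm:exact}
Let $R$ be a strictly contracting convergent TRS with irreducible right-hand
sides. Then $R$ is locally stable iff it is cut-closed. In that case both
knowledge problems are decidable in polynomial time.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:decide}, we only have to show that a locally stable $R$ is
cut-closed. Let $l\to r$ be a non-subterm rule, $U$ a cut of $l$ made of
irreducible terms, and $z\in\Var(r)$ loose in $U$. Let $\theta$ map the other
variables of $l$ to distinct restricted names. Then $(U\setminus\{z\})\theta$ is
the range of a normalized frame $\phi$. Let $z\theta$ be a public name that does
not occur in $\sat(\phi)$.

The term $l\theta$ is a context of size at most $c_R$ filled with terms of
$\phi$, and $r\theta$ is irreducible. So $r\theta=C'[\bar S']$ as in
Definition~\ref{def:ls}. The context $C'$ is not a hole, since $r\theta$ contains
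$z\theta$. As $r$ has depth $1$, each restricted name $x\theta$ with
$x\in\Var(r)\setminus\{z\}$ must be one of the $\bar S'$. It is therefore
deducible, which means $U\vdash_R x$. Finally, $z\in U$.
\end{proof}

Local stability is thus semi-decidable for these systems. However, no decidable
condition captures it exactly.

\begin{thm}\label{thm:ls-undec}
It is undecidable whether a strictly contracting convergent TRS with irreducible
right-hand sides is locally stable.
\end{thm}
\begin{proof}
Let $M$ be a machine, now with constants as letters. Let $R$ consist of
$\dec(\enc(x,y),y)\to x$ and the following rules, where $I=(q,u,q',u')$ ranges
over the instructions:
\begin{align*}
d_0(\mathit{eq}(z,z,\enc(w,k)))&\to\mathit{eq}(z,z,w),\\
d_1(f_{q_0}(z,\enc(w,k)))&\to f_{q_0}(z,w),\\
d_I(f_{q'}(z,\enc(w,k)),\,f_q(u,w),\,\mathit{eq}(z,u',w))&\to f_{q'}(z,w),\\
d_2(f_{q_f}(z,w))&\to w.
\end{align*}
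This TRS is strictly contracting, has no critical pairs, and has irreducible
right-hand sides. If $M$ succeeds, following a successful run gives
$\{\enc(w,k)\}\vdash_R w$. Then $R$ is key-closed, hence locally stable.

Suppose that $M$ does not succeed. Consider the frame consisting of $\enc(n,n')$,
with both names restricted. Call a term \emph{good} if each occurrence of $n$ or
$n'$ in it is an argument of a subterm $\enc(n,n')$, the last argument of a
subterm $\mathit{eq}(t,t,n)$, or the last argument of a subterm $f_q(t,n)$ with
$(q,t)$ reachable. Applying a symbol to good terms gives a good term, and the
subterms of a good term other than $n,n'$ are good.

Root steps also preserve goodness. For $\dec$, the key is not $n'$, so the result
is neither $n$ nor $n'$. For $d_0$, $d_1$ and $d_I$, the instance of $z$ is good,
and the instance of $w$ is good or equal to $n$. If it is $n$, the result has a
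permitted form; for $d_I$ this follows from the last two arguments. For $d_2$,
the result is not $n'$, and it is not $n$ because $M$ does not succeed. At most
one root step is needed to normalize a symbol applied to normal forms, so every
deducible normal form is good. Thus $n$ is not deducible, and the cut
$\{z,\enc(w,k)\}$ of the rule for $d_1$ shows that $R$ is not cut-closed. By
Theorem~\ref{thm:exact}, $R$ is not locally stable.
\end{proof}

\subsection{The Finite Variant and Layered Properties}

In $R_L$, a symbol applied to normal forms is normalized in at most one step. So
a normalized instance of a term $t$ reaches its normal form within $|t|$ steps.
Such a bound is equivalent to the finite variant property~\cite{CD05}. Adding
this property to the definition of contracting would therefore not restore
decidability.

Theorem~6.12 of~\cite{BDEMR26} states that contracting systems are layered. In a
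layered TRS~\cite{BCD13}, if a variable of $r$ is loose in a cut of $l$, then $r$
can be computed from that cut using only rules other than $l\to r$. Take the new
rule of $R_L$, and the cut whose non-variable terms are $L$ and $\tab(\dots)$.
The variable $z$ is loose in it. The cut contains no $f$, so modulo the subterm
rules $P$, every $f$-rooted subterm of a deducible normal form has deducible
arguments. But the map $\pi$ from Theorem~\ref{thm:undec} shows that $w$ is not
deducible from the cut. Hence $f(z,z,w)$ cannot be computed, and $R_L$ is not
layered.

\subsection{Unions of Theories}

The relation $U\vdash_R x$ is preserved when rules are added. A union of
key-closed systems is therefore key-closed. Theorem~\ref{thm:decide} applies
whenever the union is convergent, whatever symbols are shared.

\section{Conclusions and Future Work}\label{sec:concl}

Over a plain base, projecting rules alone guarantee decidability exactly when the
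symbols that they open hide nothing. For the other bases, decidability is
recovered by asking each contracting rule to be supplied with the keys that it
bypasses, as the blind signature rule is.

Three questions remain open. We do not know the exact complexity of static
equivalence in key-closed systems with permutations. It is decidable, and it can
be EXPTIME-hard by Lemma~\ref{lem:hash} and Theorem~\ref{thm:exptime}. We also do
not know how Theorem~\ref{thm:exact} extends to systems with permutations.
Finally, Theorem~\ref{thm:dichotomy} does not cover bases that are not plain,
such as those that also contain $\enc(\dec(x,y),y)\to x$. For these, confluence
itself restricts which contractions can be added.

\end{document}
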